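# Exact Distributed Best Subset Selection without a Minimum Signal Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees that a fast or distributed algorithm finds the best subset typically assume signals so strong that the best subset is the true support. Otherwise the winner is decided by noise, among exponentially many close competitors. We show that it can still be found exactly. Let $d=s\log(ep/s)$, where $s$ of $p$ predictors are selected. For every design and every $s$-sparse signal, the regression noise isolates the global minimizer: the fits whose loss is within $u$ of the optimum have Gaussian width $O_P(\sqrt{du})$, simultaneously for all $u$. Consequently the $\ell_0$-constrained surrogate iteration of Lan, Lin and Wang returns exactly the best subset of the pooled data once the local sample size exceeds $d^2$, up to an iterated logarithm. This holds for any number of machines and for strongly correlated predictors, and the order $d^2$ is necessary. We also prove that splicing reaches the global optimum in polynomial time when the coherence of the design is $o(1/d)$. At coherence $d^{-1+\epsilon}$, the noisy problem is NP-hard.

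## 1 Introduction

### 1.1 Literature review

Best subset selection chooses the $s$ predictors with the smallest residual sum of squares. It is NP-hard in general (Natarajan, 1995), and it requires access to all observations. Two lines of work address these difficulties.

The first replaces the pooled loss by a surrogate built from one machine's data and the pooled gradient (Shamir et al., 2014; Wang et al., 2017; Jordan et al., 2019). For convex constraints, the closely related iterative Hessian sketch converges to the pooled solution when its size exceeds a squared Gaussian width (Pilanci and Wainwright, 2016). For the $\ell_0$ constraint, Liu et al. (2019) prove convergence up to statistical error. Lan, Lin and Wang (2024) propose the DBESS algorithm, which iterates the constrained surrogate until the active set stabilizes and then estimates on that set. Their aim is an estimator equal to a centralized one, and their analysis needs every nonzero coefficient to dominate $\sqrt{s\log p\log\log N/N}$, where $N$ is the total sample size. Zhang, Yang and Zhu (2026) obtain a strong oracle property for distributed rank regression, again through recovery of the true support.

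The second line asks when the combinatorial problem is tractable. Splicing (Zhu et al., 2020) and Boolean relaxation (Pilanci et al., 2015) have exactness guarantees under conditions on the signal strength. Greedy methods give approximate solutions for incoherent designs, and special covariance graphs permit exact solutions (Tropp, 2004; Das and Kempe, 2008). Lin, Mirrokni and Woodruff (2026) prove conditional worst-case hardness in terms of the restricted condition number.

Suppose now that some coefficients are weak, or simply that $s$ exceeds the true sparsity. The best subset then differs from the true support, and two questions remain. (i) Does the surrogate iteration find the subset that the pooled data would select? (ii) Does splicing find the best subset, or only a good one?

### 1.2 Our Contributions

We answer both questions with no condition on the sizes of the coefficients.

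- First, we prove an isolation theorem for arbitrary designs (Theorem 3.1). It bounds the Gaussian width of every sublevel set of the nonconvex loss, and it implies global quadratic growth around the minimizer.
- Second, we determine the local sample size at which the surrogate iteration becomes exact. It is $\{s\log(ep/s)\}^2$, up to an iterated logarithm (Theorems 3.2 and 3.3).
- Finally, we show that splicing, hard thresholding, and the surrogate iteration with splicing as its solver all find the global optimum for incoherent designs. The exponent in the coherence condition is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 3.4 and 3.5).

Several earlier ideas lie behind Theorem 3.1. Random perturbations isolate discrete optima (Beier and Vöcking, 2006), and generic linear perturbations produce local quadratic growth (Drusvyatskiy et al., 2016). Chatterjee (2014) studies Gaussian maxima along the Ornstein–Uhlenbeck flow. Stein and Strömberg (1983) use the maximal ergodic theorem to control dependence on dimension. We apply that theorem to the optimal value of the regression problem. The quantity that emerges is essentially the degrees of freedom of subset selection (Tibshirani, 2015).

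### 1.3 Organization

Section 2 describes the algorithms and reduces their analysis to one geometric property. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the supplement.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The $j$th column of $X$ is $X_j$, and $P_A$ projects onto the span of the columns indexed by $A$. The Gaussian width of $U\subset\mathbb R^N$ is $w(U)=\mathbb E\sup_{v\in U}\langle\zeta,v\rangle$, where only $\zeta\sim N(0,I_N)$ is averaged. Throughout, $1\le s\le p/2$ and $d=s\log(ep/s)$.

## 2 Methods

### 2.1 Problem Setup and Algorithm Framework

Consider the model
$$Y=X\theta^*+\sigma\varepsilon,\qquad \|\theta^*\|_0=s^*\le s .$$
The $N=mn$ observations are held by $m$ machines, and machine $k$ stores $(X^{(k)},Y^{(k)})$. Put $\Sigma_k=X^{(k)\top}X^{(k)}/n$ and $\Sigma=X^\top X/N$. The target is the pooled estimator
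$$\hat\theta\in\arg\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\|Y-X\theta\|^2+\lambda\|\theta\|_0,\qquad \Theta=\{\|\theta\|_0\le s\},$$
with support $\hat A$. Ties are broken by a rule that ignores the order of the observations. We allow $\lambda=0$, which gives the best subset of size $s$, or any $\lambda\ge\sigma^2$, which gives an additive generalized information criterion (GIC) with maximal size $s$.

**Algorithm 1 (surrogate iteration).** Input: $\theta_0\in\Theta$ and a number of rounds $T$.

- **Stage 1.** For $t=0,\dots,T-1$, machine 1 broadcasts $\theta_t$ and sums the local gradients to obtain $c_t=X^\top(Y-X\theta_t)$. It computes
$$\theta_{t+1}\in\arg\min_{\theta\in\Theta}\ N(\theta-\theta_t)^\top\Sigma_1(\theta-\theta_t)-2c_t^\top(\theta-\theta_t)+\lambda\|\theta\|_0. \tag{2.1}$$
- **Stage 2.** Each machine sends its normal equations on $\operatorname{supp}(\theta_T)$. Machine 1 adds and solves them.

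**Remark 2.1.** For $\lambda=0$, Stage 1 is the iteration of Lan et al. (2024), run for a fixed number of rounds. Their second stage averages local fits, which in general differs from the pooled fit. Ours returns $\hat\theta$ itself when the support is correct. Each machine sends $p$ numbers per round and $O(s^2)$ numbers at the end.

Define the optimality gap and its sublevel sets by
$$g(\theta)=F(\theta)-F(\hat\theta),\qquad H_u=\{\theta-\hat\theta:\ \theta\in\Theta,\ g(\theta)\le u\}.$$
We call the pooled problem **$\Lambda$-isolated** if
$$w(XH_u)^2\le\Lambda u\quad\text{for all }u>0. \tag{2.2}$$
A set containing $0$ and $v$ has width at least $\|v\|/\sqrt{2\pi}$. Hence (2.2) implies
$$\|X(\theta-\hat\theta)\|^2\le2\pi\Lambda\,g(\theta)\quad\text{for all }\theta\in\Theta. \tag{2.3}$$

Let $\Delta=N(\Sigma_1-\Sigma)$. The next lemma shows that $\Delta$ only has to be controlled on the sublevel sets.

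**Lemma 2.1.** Let $0<\kappa<1$ and $u_0>0$. Suppose that
$$\sup_{h,h'\in H_u}|h^\top\Delta h'|\le\kappa u/3\quad\text{for all }u\ge u_0. \tag{2.4}$$
Then the iterates (2.1) satisfy $g(\theta_t)\le\max\{\kappa^tg(\theta_0),\kappa u_0\}$.

### 2.2 Solving Sub-problems by Splicing

In this subsection $\lambda=0$. Splicing applies to any quadratic $Q(\theta)=\theta^\top G\theta-2z^\top\theta$, including the pooled loss and the surrogate.

**Algorithm 2 (splicing).** Start from any set $A$ of size $s$.

1. Minimize $Q$ over vectors supported in $A$. Call the result $\theta$, and put $c=z-G\theta$.
2. Choose $i\in A$ minimizing $G_{ii}\theta_i^2$ and $j\notin A$ maximizing $c_j^2/G_{jj}$.
3. If exchanging $i$ for $j$ and refitting strictly lowers $Q$, make the exchange and repeat. Otherwise stop.

**Remark 2.2.** The version in Lan et al. (2024), with threshold zero, tries this exchange first and larger ones afterwards. All our statements hold for that version too.

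For the next two lemmas, let the columns of $X$ have unit norm and let $\|X^\top X-I\|_{\max}\le\mu$. Assume that $|\hat A|=s$, that the problem is $\Lambda$-isolated with $\Lambda\ge s$, and that $\mu\Lambda\le10^{-4}$. Put $\hat\omega=\hat\theta+X^\top(Y-X\hat\theta)$.

**Lemma 2.2.** Suppose that $\|\omega-\hat\omega\|_\infty\le\eta$. Let $A$ be a set of size $s$ with $\min_{i\in A}|\omega_i|\ge\max_{j\notin A}|\omega_j|-\nu$, where $\nu\ge0$. If $\theta$ equals $\omega$ on $A$ and vanishes elsewhere, then
$$\|\theta-\hat\theta\|_1\le205\,\Lambda(\eta+\nu).$$

**Lemma 2.3.** Apply Algorithm 2 to the pooled loss. If $A\ne\hat A$, the exchange is accepted, and it multiplies the gap by at most $1-1/(920\Lambda)$.

## 3 Theoretical Properties

### 3.1 Assumptions

**(A1) Gaussian Noise.** The vector $\varepsilon\sim N(0,I_N)$ is independent of $X$.

**(A2) Random Design.** The rows $x_i$ are i.i.d. and centered with covariance $\Xi$, and $\|\langle x_i,h\rangle\|_{\psi_2}\le K(h^\top\Xi h)^{1/2}$ for all $h$.

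**(A3) Identifiability.** The diagonal of $\Xi$ is positive. All $2s\times2s$ principal submatrices of the corresponding correlation matrix have eigenvalues at least $\gamma>0$.

**(A4) Incoherence.** The design is fixed, its columns have unit norm, and $\|X^\top X-I\|_{\max}\le\mu$.

The isolation theorem uses only (A1). The distributed theorem adds (A2) and (A3), where $\gamma$ enters only through logarithms and may be extremely small. Condition (A4) is used only for the computational guarantees. We assume neither a minimum signal nor a good initial value.

Fix $\alpha\in(0,1)$ and define
$$D=d+\frac{\sqrt{d\,s^*\lambda}}{\sigma},\qquad \Lambda=\frac{1200D}{\alpha},\qquad u_0(\gamma)=\frac{\sigma^2\gamma^2\alpha^2}{2000\,p^2\Lambda}.$$
For the best subset of size $s$, we have $D=d$.

### 3.2 Statistical Guarantees

**Theorem 3.1 (Isolation).** Assume (A1), and let $X$ be any fixed matrix.

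(a) With probability at least $1-\alpha$, the pooled problem is $\Lambda$-isolated.

(b) Suppose that the columns are nonzero and that $\|Xh\|^2\ge(\gamma/4)\sum_j\|X_j\|^2h_j^2$ for all $2s$-sparse $h$, where $0<\gamma\le1$. With probability at least $1-2\alpha$, the problem is $\Lambda$-isolated and every $\theta\in\Theta$ with $g(\theta)<u_0(\gamma)$ has support $\hat A$. If $\lambda=0$, then also $|\hat A|=s$.

Thus the noise gives a combinatorial loss quadratic growth with modulus of order $1/D$. It also limits how many competitors can be close to optimal at any one scale. The second fact allows a small sample to rank them correctly.

**Theorem 3.2 (Exact distributed selection).** Assume (A1)–(A3). There is a constant $C_K$, depending only on $K$, with the following property. Put
$$q=\log\Big(\frac1\alpha\log\frac{p\Lambda}{\gamma\alpha}\Big),\qquad \kappa=C_K\Lambda\sqrt{q/n},$$
and suppose that $\kappa\le1/2$ and $n\ge q^2$. With probability at least $1-4\alpha$, for every initial value $\theta_0\in\Theta$,
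$$\operatorname{supp}(\theta_t)=\hat A\quad\text{whenever}\quad\kappa^tg(\theta_0)<u_0(\gamma).$$
Algorithm 1, run for any such number of rounds, outputs exactly $\hat\theta$.

For example, let $\lambda=0$ and $\gamma\ge p^{-C}$. If
$$\frac{n}{s^2\log^2(ep/s)\,\log\log p}\to\infty,$$
then the output equals the pooled best subset estimator with probability tending to one, uniformly in $\theta^*$ and $m$. Starting from zero, $O(\log(p+\|Y\|/\sigma))$ rounds suffice. Every high-probability or limiting property of the pooled estimator therefore carries over to the distributed one.

The square has a simple origin. The surrogate error on a set is about its radius times its width, divided by $\sqrt n$. In a convex problem, $XH_u$ has radius at most $\sqrt u$. Here the radius can be of order $\sqrt{du}$. The next theorem shows that this loss is real.

**Theorem 3.3 (Necessity of $d^2$).** Assume (A1), and let $\lambda=0$, $\theta^*=0$ and $x_i\sim N(0,I_p)$ independently. Suppose that $s\to\infty$ and $100s\le n=o(d^2)$. There is $m_0(n,p,s)$ such that the following holds for $m\ge m_0$. With probability tending to one, no run of Stage 1, from any initial value, has $\operatorname{supp}(\theta_t)=\hat A$ for all large $t$.

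### 3.3 Computational Guarantees

Theorem 3.2 asks machine 1 to solve (2.1) exactly. For incoherent designs, simple algorithms suffice.

**Theorem 3.4 (Splicing is exact).** Assume (A1) and (A4), with $\lambda=0$ and $\mu\Lambda\le10^{-4}$. With probability at least $1-2\alpha$, the following hold for all initial values.

(a) Algorithm 2, applied to the pooled loss, stops at the global minimizer $\hat\theta$. It makes at most $1+920\Lambda\log_+\{\|Y\|^2/u_0(1)\}$ exchanges.

(b) Let $\theta_{t+1}$ keep the $s$ largest entries, in absolute value, of $\theta_t+X^\top(Y-X\theta_t)$. Then $\|\theta_{t+1}-\hat\theta\|_1\le205\mu\Lambda\|\theta_t-\hat\theta\|_1$.

(c) Suppose also that $\|N\Sigma_1-I\|_{\max}\le\mu$. If Stage 1 uses Algorithm 2 in place of exact minimization, then $\|\theta_{t+1}-\hat\theta\|_1\le500\mu\Lambda\|\theta_t-\hat\theta\|_1$.

The failure probability can thus be taken to be $O(\mu d)$. For independent Gaussian predictors, (a) and (b) apply once $N\gg d^2\log p$. Part (b) uses only pooled gradients, so it allows any division of the data among machines. Part (c) covers the combination of surrogate and splicing used in DBESS.

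**Theorem 3.5 (Hardness beyond incoherence).** Fix $\epsilon,\delta\in(0,1)$. There is an integer $r$ with the following property. Consider the instances satisfying (A1) and (A4) with
$$\lambda=0,\quad \sigma=1,\quad N=p=rs,\quad \|X^\top X-I\|\le\delta,\quad \mu\le s^{-1+\epsilon}.$$
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm outputs $\hat A$ with probability at least $2/3$ on all of them. The probability includes the noise, and the algorithm may be given $\theta^*$.

Here $d\asymp s$, so Theorem 3.4 covers $\mu\le c/s$ on the same class. These designs are nearly orthonormal, and estimation at the optimal rate is easy for them. Spectral conditions alone therefore cannot give exact selection in polynomial time.

## 4 Conclusion

Strong signals are not needed to compute the best subset, either centrally or across machines. The noise that makes the selected model unstable also isolates the optimum enough for it to be found.

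The results have four limits. The isolation theorem uses Gaussian noise. The GIC is treated in additive form with a fixed $\lambda$, rather than in the logarithmic form of Lan et al. (2024). Theorem 3.3 concerns the surrogate iteration, not all protocols. Theorem 3.5 uses constructed designs, and we leave open the complexity of exact selection for Gaussian designs with $d\ll N\ll d^2$.

# Supplement

By rescaling, we take $\sigma=1$.

## A Proofs of Lemmas

### A.1 Proof of Lemma 2.1

Up to a constant, the objective in (2.1) is $F(\theta)+(\theta-\theta_t)^\top\Delta(\theta-\theta_t)$. Write $h_t=\theta_t-\hat\theta$ and $g_t=g(\theta_t)$. Comparing the objective at $\theta_{t+1}$ and at $\hat\theta$ gives
$$g_{t+1}\le h_t^\top\Delta h_t-(h_{t+1}-h_t)^\top\Delta(h_{t+1}-h_t)=2h_{t+1}^\top\Delta h_t-h_{t+1}^\top\Delta h_{t+1}.$$
By (2.4), the right side is at most $\kappa\max\{g_t,g_{t+1},u_0\}$. Since $\kappa<1$, it follows that $g_{t+1}\le\kappa\max\{g_t,u_0\}$. Induction completes the proof. ∎

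### A.2 Proof of Lemma 2.2

The residual of $\hat\theta$ is orthogonal to the selected columns, so $\hat\omega=\hat\theta$ on $\hat A$. Let $a_1\le\dots\le a_s$ be the values $|\hat\omega_i|$ on $\hat A$, attained at $i_1,\dots,i_s$. Let $b_1\ge\dots\ge b_s$ be the $s$ largest values outside $\hat A$, attained at $j_1,\dots,j_s$. Put
$$h^{l}=-\hat\omega_{i_l}e_{i_l}+\hat\omega_{j_l}e_{j_l},\qquad S_k=\sum_{l\le k}(a_l+b_l)>0.$$

For $J\subseteq\{1,\dots,k\}$, let $h^J=\sum_{l\in J}h^l$. Then $\hat\theta+h^J\in\Theta$. Since $a_l-b_l$ is nondecreasing,
$$g(\hat\theta+h^J)=\sum_{l\in J}(a_l^2-b_l^2)+h^{J\top}(X^\top X-I)h^J\le(a_k-b_k)_+S_k+\mu S_k^2 .$$
Also $\|Xh^l\|^2\ge(1-\mu)(a_l^2+b_l^2)\ge(a_l+b_l)^2/4$, so
$$\mathbb E\max_J\langle\zeta,Xh^J\rangle=\sum_{l\le k}\frac{\|Xh^l\|}{\sqrt{2\pi}}\ge\frac{S_k}{\sqrt{8\pi}} .$$
Insert both bounds into (2.2). Since $\mu\Lambda\le1/(16\pi)$, we obtain
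$$S_k\le16\pi\Lambda(a_k-b_k),\qquad 1\le k\le s. \tag{A.1}$$

Now let $k=|A\setminus\hat A|$. If $k=0$, then $\|\theta-\hat\theta\|_1\le s\eta$. Otherwise,
$$|\hat\omega_i|\le|\hat\omega_j|+2\eta+\nu\quad\text{for all } i\in\hat A\setminus A,\ j\in A\setminus\hat A.$$
Hence $a_k-b_k\le2\eta+\nu$. The sum of $|\hat\omega_j|$ over $A\setminus\hat A$ is at most $S_k$. The sum over $\hat A\setminus A$ is therefore at most $S_k+s(2\eta+\nu)$. By (A.1),
$$\|\theta-\hat\theta\|_1\le s\eta+2S_k+s(2\eta+\nu)\le(3+64\pi)\Lambda(\eta+\nu).\qquad∎$$

### A.3 Proof of Lemma 2.3

Let $a=\min_{i\in A}|\theta_i|$ and $b=\max_{j\notin A}|c_j|$, attained at the exchanged indices $i$ and $j$. Since $c$ vanishes on $A$,
$$Q(\theta-\theta_ie_i+c_je_j)-Q(\theta)\le a^2-b^2+2\mu ab. \tag{A.2}$$
Refitting can only lower the left side.

Put $\rho=\|\theta-\hat\theta\|_1>0$ and $\nu=(b-a)_+$. The set $A$ contains an index outside $\hat A$, so $a\le\rho$. The vector $\omega=\theta+c$ satisfies $\omega-\hat\omega=-(X^\top X-I)(\theta-\hat\theta)$. Lemma 2.2 gives $\rho\le205\Lambda(\mu\rho+\nu)$, and so $\rho\le230\Lambda\nu$.

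In particular $\nu>0$ and $2\mu a\le\nu/2$. By (A.2), the loss falls by at least $b(\nu-2\mu a)\ge b\nu/2$. On the other hand,
$$g(\theta)=2c^\top(\hat\theta-\theta)-\|X(\hat\theta-\theta)\|^2\le2b\rho\le460\Lambda b\nu .$$
The decrease is therefore at least $g(\theta)/(920\Lambda)$. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 3.1

**Step 1: preliminary bounds.** Put $B=\lambda s^*$ and $Z=\max_{|A|=2s}\|P_A\varepsilon\|$. For each such $A$, we have $\mathbb E\exp(\|P_A\varepsilon\|^2/4)\le2^s$. There are at most $e^{2d}$ sets, so Jensen's inequality gives $\mathbb EZ^2\le12d$.

Suppose that $g(\theta)\le u$, and write $v=X(\theta-\theta^*)$. From $F(\theta)\le F(\theta^*)+u$ we get $\|v\|^2\le2Z\|v\|+B+u$, and so $\|v\|\le2Z+\sqrt B+\sqrt u$. With $R=Z(2Z+\sqrt B)$, it follows that
$$\langle\varepsilon,v\rangle\le R+Z\sqrt u,\qquad \|X(\theta-\hat\theta)\|\le4Z+2\sqrt B+\sqrt u. \tag{B.1}$$
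Moreover $\mathbb ER\le24D$.

**Step 2: wide sublevel sets make the optimal value grow.** For $\xi\in\mathbb R^N$, define
$$V(\xi)=\max_{\theta\in\Theta}\Big\{\langle\xi,X(\theta-\theta^*)\rangle-\tfrac12\|X(\theta-\theta^*)\|^2-\tfrac\lambda2\|\theta\|_0\Big\}.$$
This function is convex and lies between $-B/2$ and $\|\xi\|^2/2$. At $\xi=\varepsilon$, the expression in braces equals $\{\|\varepsilon\|^2-F(\theta)\}/2$. Therefore, for all $\xi$ and all $\theta\in\Theta$,
$$V(\xi)-V(\varepsilon)\ge\langle\xi-\varepsilon,X(\theta-\theta^*)\rangle-g(\theta)/2 .$$

Take $\xi=e^{-t}\varepsilon+\sqrt{1-e^{-2t}}\,\zeta$, and let $U_tV(\varepsilon)=\mathbb E_\zeta V(\xi)$. The operators $U_t$ form the Ornstein–Uhlenbeck semigroup. Maximize over $g(\theta)\le u$, average over $\zeta$, and use (B.1). Since width is invariant under translation,
$$U_tV-V\ge\sqrt{1-e^{-2t}}\;w(XH_u)-t(R+Z\sqrt u)-u/2 . \tag{B.2}$$
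Taking $u=0$ shows that $U_tV-V\ge-tR$.

**Step 3: a maximal inequality.** We use Hopf's maximal ergodic theorem (Garsia, 1965) in the following form. If $U$ is a positive contraction on $L^1$ of a probability space and $U1=1$, then for every integrable $\phi$ and every $L>0$,
$$\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}U^j\phi>L\Big)\le\frac{\mathbb E\phi_+}{L}.$$

Apply it with $U=U_\eta$ and $\phi=(U_\eta V-V)/\eta$. The averages telescope to $(U_{k\eta}V-V)/(k\eta)$. Stationarity gives $\mathbb E\phi=0$, and Step 2 gives $\phi\ge-R$. Hence $\mathbb E\phi_+=\mathbb E\phi_-\le24D$.

Let $\eta=2^{-j}\downarrow0$. The events increase with $j$, and $U_tV$ is continuous in $t$. Thus
$$\mathbb P\Big(\sup_{t>0}\frac{U_tV-V}{t}>L\Big)\le\frac{24D}{L}.$$
Choose $L=48D/\alpha$ and apply Markov's inequality to $R$. With probability at least $1-\alpha$,
$$U_tV-V\le Lt\ \text{ for all }t>0,\qquad 2Z^2\le R\le L. \tag{B.3}$$

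**Step 4: proof of (a).** Assume (B.3). If $0<u\le L$, take $t=u/L$ in (B.2). Then $1-e^{-2t}\ge t/2$ and $R+Z\sqrt u\le2L$. Hence $\sqrt{t/2}\,w(XH_u)\le7u/2$, which gives $w(XH_u)^2\le25Lu$.

If $u>L$, the elements of $H_u$ are $2s$-sparse, so (B.1) gives
$$w(XH_u)\le\sqrt{12d}\,(4Z+2\sqrt B+\sqrt u)\le3\sqrt{Lu}.$$
Here we used $12d\le L/4$ and $\sqrt{dB}\le L/48$. Since $25L=\Lambda$, part (a) follows.

**Step 5: proof of (b).** Rescale the columns to unit norm.

First let $\lambda\ge1$. Suppose that $\theta$ has support $A\ne\hat A$ and $g(\theta)<\lambda/2$. Replace $\theta$ by the least squares fit on $A$. This does not increase the gap. It also preserves the support, since otherwise the gap would become negative.

Deleting coefficient $j$ from a least squares fit changes $F$ by $\theta_j^2-\lambda$. Hence every nonzero coefficient of $\theta$ or $\hat\theta$ has square at least $\lambda/2$, and so $\|\theta-\hat\theta\|^2\ge\lambda/2$. By (2.3), $g(\theta)\ge\gamma\lambda/(16\pi\Lambda)\ge u_0(\gamma)$. Since $\lambda/2\ge u_0(\gamma)$ as well, this settles the case $\lambda\ge1$.

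Now let $\lambda=0$. For each set $A$ of size $s$, fix a disjoint set $J$ of size $s$. The vector $(P_{A\cup J}-P_A)Y$ is Gaussian with identity covariance on an $s$-dimensional space. Bounding its density shows that its norm is at most $\tau\sqrt s$ with probability at most $(\sqrt e\,\tau)^s$. Take $\tau=\alpha/(2p)$. By a union bound, with probability at least $1-\alpha$ all these norms exceed $\tau\sqrt s$.

On that event, the residual $r_A=(I-P_A)Y$ satisfies $\|X_{A\cup J}^\top r_A\|^2\ge\gamma\tau^2s/4$. The entries indexed by $A$ vanish. So for every $A$ there is $j\notin A$ with $|\langle X_j,r_A\rangle|\ge\tau\sqrt\gamma/2$.

Choose $A\supseteq\hat A$ of size $s$, so that $\hat\theta$ is the least squares fit on $A$. For $i\in A$, delete coefficient $i$ and fit coefficient $j$, leaving the others fixed. Optimality gives
$$\hat\theta_i^2-\langle X_j,r_A+\hat\theta_iX_i\rangle^2\ge0,$$
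and so $|\hat\theta_i|\ge\tau\sqrt\gamma/4$. Thus $|\hat A|=s$, and any $\theta\in\Theta$ with a different support omits one of these coefficients. By (2.3),
$$g(\theta)\ge\frac{\gamma^2\tau^2}{128\pi\Lambda}\ge u_0(\gamma).\qquad∎$$

### B.2 Proof of Theorem 3.2

Constants in this proof depend only on $K$. Write $\|h\|_\Xi^2=h^\top\Xi h$ and $u_0=u_0(\gamma)$. For large $C_K$, the hypotheses give $d+q\le2\sqrt n$ and $n\ge C(d+\alpha^{-2})$.

The sets $H_u$ depend on the data of machine 1, so they are not independent of $\Delta$. However, they do not depend on which machine holds which observation. We use this symmetry in place of independence.

**Step 1: a symmetric event.** Apply sub-Gaussian covariance concentration (Vershynin, 2018, Theorem 4.6.1) on each support, and take a union bound. With probability at least $1-\alpha$,
$$\tfrac12\|h\|_\Xi^2\le h^\top\Sigma h\le2\|h\|_\Xi^2\quad\text{for all $4s$-sparse }h, \tag{B.4}$$
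and the same holds for $\Sigma_1$. The bound for $\Sigma_1$ ensures that (2.1) has a minimizer. Together with (A3), (B.4) implies the hypothesis of Theorem 3.1(b).

Let $\mathcal E$ be the event that (B.4) holds, that the conclusions of Theorem 3.1(b) hold, and that $Z^2\le\Lambda$. By Section B.1, applied conditionally on $X$, the event $\mathcal E$ and the bound for $\Sigma_1$ hold together with probability at least $1-3\alpha$. Both $\mathcal E$ and the sets $H_u$ are invariant under permutations of the $N$ observations.

**Step 2: fourth moments on two machines.** Fix $k\ne1$. Let $x_i$ and $x_i'$, $i\le n$, be the rows on machines 1 and $k$. Define
$$M=\sup_{\|h\|_0\le4s,\ \|h\|_\Xi\le1}\Big(\sum_{i\le n}\langle x_i,h\rangle^4+\langle x_i',h\rangle^4\Big)^{1/2}.$$

For fixed $h$, each $|\langle x_i,h\rangle|$ is stochastically dominated by $C(1+|\zeta_i|)$ with $\zeta_i$ standard normal. The $\ell_4$ norm is 1-Lipschitz. By Gaussian concentration, the $\ell_4$ norm of the $2n$ inner products is at most $C(n^{1/4}+\sqrt t)$ with probability at least $1-e^{-t}$.

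Take a $1/2$-net on each support. The nets have $e^{Cd}$ points in total, so $M^{1/2}\le C(n^{1/4}+\sqrt{d+t})$ with probability at least $1-e^{-t}$. Consequently
$$\|M\|_{L^q}\le C(\sqrt n+d+q)\le C\sqrt n. \tag{B.5}$$

**Step 3: one scale.** Let $H\ni0$ be a data-dependent, permutation-invariant set of $2s$-sparse vectors. Suppose that $w(XH)\le W$ on $\mathcal E$, where $W$ is deterministic. We claim that
$$\Big\|\mathbf 1_{\mathcal E}\sup_{h,h'\in H}|h^\top\Delta h'|\Big\|_{L^q}\le CW^2\sqrt{q/n}. \tag{B.6}$$

Since $\Delta=m^{-1}\sum_kN(\Sigma_1-\Sigma_k)$, it suffices to prove this for each matrix $N(\Sigma_1-\Sigma_k)$. Draw independent uniform signs $\varrho_i$. Swap the $i$th observations of machines 1 and $k$ whenever $\varrho_i=-1$. This preserves the law of the data and leaves $\mathcal E$, $H$ and $M$ unchanged. It turns the bilinear form into $(N/n)\langle\varrho,a(h,h')\rangle$, where
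$$a_i(h,h')=\langle x_i,h\rangle\langle x_i,h'\rangle-\langle x_i',h\rangle\langle x_i',h'\rangle .$$

Condition on data in $\mathcal E$. Every $h\in H$ has $\|Xh\|\le\sqrt{2\pi}\,W$. By Cauchy–Schwarz and (B.4), for $h,h',f,f'\in H$,
$$\begin{aligned}\|a(h,h')-a(f,f')\|&\le\sqrt2M\big(\|h-f\|_\Xi\|h'\|_\Xi+\|f\|_\Xi\|h'-f'\|_\Xi\big)\\&\le\frac{CMW}{N}\big(\|X(h-f)\|+\|X(h'-f')\|\big).\end{aligned}$$

We now use three standard inequalities (Ledoux and Talagrand, 1991, Chapters 3 and 4). First, replacing the signs by standard normals bounds the expected supremum up to a constant factor. Second, the Sudakov–Fernique inequality compares the resulting Gaussian process with
$$\frac{CMW}{N}\big(\langle\zeta,Xh\rangle+\langle\zeta',Xh'\rangle\big),$$
where $\zeta'$ is an independent copy of $\zeta$. Since $a(0,0)=0$ and the process is symmetric, this gives
$$\mathbb E_\varrho\sup_{h,h'\in H}|\langle\varrho,a(h,h')\rangle|\le CMW^2/N.$$
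Third, by the Kahane–Khintchine inequality, the conditional $L^q$ norm of this supremum is at most $C\sqrt q$ times its mean. Multiplying by $N/n$ and using (B.5) proves (B.6).

**Step 4: all scales.** Apply (B.6) with $W^2=\Lambda u$ to the sets $H_u$, where $u=2^ju_0$ runs from $u_0$ to the first value exceeding $16\Lambda^2$.

For $u\ge16\Lambda^2$, we use (B.1) together with $Z^2\le\Lambda$ and $B\le\Lambda^2$. These give $H_u\subseteq\sqrt u\,H^\circ$ on $\mathcal E$, where
$$H^\circ=\{h:\|h\|_0\le2s,\ \|Xh\|\le3\}.$$
Since $w(XH^\circ)^2\le108d\le\Lambda$, one more application of (B.6) covers all large $u$.

We have used $O(\log\{p\Lambda/(\gamma\alpha)\})=O(\alpha e^q)$ sets. Markov's inequality at order $q$ and a union bound show that, for large $C_K$, the probability that $\mathcal E$ holds and (2.4) fails is at most $\alpha$. Values of $u$ between grid points cost only a factor of two.

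By Lemma 2.1, $g(\theta_t)<u_0$ whenever $\kappa^tg(\theta_0)<u_0$. On $\mathcal E$ this forces $\operatorname{supp}(\theta_t)=\hat A$. Stage 2 then returns the unique least squares fit on $\hat A$, which is $\hat\theta$. ∎

### B.3 Proof of Theorem 3.3

Suppose that $2\Sigma_{1,\hat A\hat A}\succ\Sigma_{\hat A\hat A}\succ0$ and that the support is eventually $\hat A$. On that support,
$$\theta_{t+1}-\hat\theta=(I-\Sigma_{1,\hat A\hat A}^{-1}\Sigma_{\hat A\hat A})(\theta_t-\hat\theta).$$
The matrix has spectral radius below one, so $\theta_t\to\hat\theta$. By continuity, $\hat\theta$ minimizes the surrogate centered at itself. It therefore suffices to show that, with probability tending to one, the matrix inequality holds and some exchange strictly lowers that surrogate.

Fix $(n,p,s)$ and let $m\to\infty$. Then $(\Sigma_1,\Sigma,X^\top Y/\sqrt N)$ converges in law to $(\Sigma_1,I,z)$, where $z\sim N(0,I_p)$ is independent of $\Sigma_1$. In the limit, $\sqrt N\hat\theta$ keeps the $s$ largest entries of $z$ in absolute value. Almost surely there are no ties, so the support is locally constant and both required properties are open conditions. By the portmanteau theorem, it is enough to verify them in the limit.

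The smallest eigenvalue of $\Sigma_{1,\hat A\hat A}$ is at least $(1-\sqrt{s/n})^2-o_P(1)$, which exceeds $1/2$. This gives the matrix inequality.

Fix an integer $k$. For $l\le k$, pair the index $i$ of rank $s+1-l$ with the index $j$ of rank $s+l$, ranking by decreasing $|z|$. Adding $(-z_ie_i+z_je_j)/\sqrt N$ to $\hat\theta$ changes the limiting surrogate by
$$(z_i^2+z_j^2)\,\chi^2_{n}/n-2z_j^2. \tag{B.7}$$
Given $z$, the $k$ chi-squared variables are independent, because the pairs are disjoint.

Let $\psi(x)=-\log\mathbb P(|z_1|>x)$. The values $\psi(|z_i|)$ are i.i.d. standard exponential. The difference between those of rank $\ell$ and $\ell+1$ is exponential with mean $1/\ell$. Hence, for each of our pairs,
$$\psi(|z_i|)-\psi(|z_j|)=O_P(1/s),\qquad \psi(|z_j|)=\log(p/s)+o_P(1).$$
The function $\psi$ is convex and $\psi(0)=0$. Therefore
$$1\le\frac{|z_i|}{|z_j|}\le\frac{\psi(|z_i|)}{\psi(|z_j|)}=1+O_P(1/d)=1+o_P(n^{-1/2}).$$
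By the central limit theorem, each quantity (B.7) is negative with conditional probability $1/2+o_P(1)$. The probability that none is negative is $2^{-k}+o(1)$. Since $k$ is arbitrary, the theorem follows. ∎

### B.4 Proof of Theorem 3.4

Since $\Lambda\ge s$, we have $2s\mu\le1/2$. So Theorem 3.1(b) applies with $\gamma=1$, and we work on its event.

For (a), the initial least squares fit has gap at most $\|Y\|^2$. By Lemma 2.3, the gap contracts as long as $A\ne\hat A$. Once it is below $u_0(1)$, the active set is $\hat A$ and no exchange can improve it.

For (b), apply Lemma 2.2 with $\omega=\theta_t+X^\top(Y-X\theta_t)$, $\eta=\mu\|\theta_t-\hat\theta\|_1$ and $\nu=0$.

For (c), put $G=N\Sigma_1$, $h_t=\theta_t-\hat\theta$ and $\rho_t=\|h_t\|_1$. Splicing terminates, since it strictly lowers the loss over finitely many sets. Let $A$ be its final set. The vector $c=c_t-G(\theta_{t+1}-\theta_t)$ vanishes on $A$, and $\omega=\theta_{t+1}+c$ satisfies
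$$\omega-\hat\omega=-(G-I)(h_{t+1}-h_t)-(X^\top X-I)h_t .$$
We may therefore take $\eta=\mu(\rho_{t+1}+2\rho_t)$. If $A=\hat A$, then $\rho_{t+1}\le s\eta$.

If $A\ne\hat A$, rescale $G$ to unit diagonal, so that its off-diagonal entries are at most $\mu'=\mu/(1-\mu)$ in absolute value. The last single exchange failed, so (A.2) gives $b\le(1+2\mu')a$ in these coordinates. In the original coordinates,
$$\max_{j\notin A}|\omega_j|\le(1+\mu)(1+2\mu')\min_{i\in A}|\omega_i|\le(1+4\mu)\min_{i\in A}|\omega_i| .$$
The minimum is at most $\rho_{t+1}$, so Lemma 2.2 applies with $\nu=4\mu\rho_{t+1}$.

In both cases $\rho_{t+1}\le205\mu\Lambda(5\rho_{t+1}+2\rho_t)$, which gives (c). ∎

### B.5 Proof of Theorem 3.5

Max-Cut on cubic graphs is APX-hard (Alimonti and Kann, 2000). Hence there is $\eta_0>0$ such that it is NP-hard to find a cut within $\eta_0v$ of the maximum in a cubic graph on $v$ vertices. Let $\mathcal L$ be the Laplacian of such a graph, so that $0\preceq\mathcal L\preceq6I$. We will choose a small constant $\beta\le\delta/12$ and then a large integer $r$. Define $\tau\ge2$ by $\mathbb P(|N(0,1)|>\tau)=1/r$.

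**The instance.** Put $k=\lceil v^{1/\epsilon}\rceil$, $s=2vk$ and $p=rs$. Let $S$ consist of $s/2$ coordinates, split into one block of size $k$ for each vertex. Let $E$ vanish outside $S\times S$, and set
$$E_{SS}=-\frac\beta k\big(\mathcal L\otimes\mathbf 1_k\mathbf 1_k^\top-3I\big),\qquad G=I+E,\qquad X=G^{1/2},\qquad \theta^*=\tau G^{-1}\mathbf 1_S .$$
The columns have unit norm, $\|E\|\le6\beta\le\delta$, and the coherence is at most $3\beta/k\le s^{\epsilon-1}$. The signal is supported in $S$. The reduction generates the noise itself, and it can supply the data to any polynomial number of bits.

**The objective.** Write $z=X^\top Y=\tau\mathbf 1_S+\xi$, where $\xi\sim N(0,G)$. The best subset maximizes $z_A^\top G_{AA}^{-1}z_A$ over $|A|=s$. With probability $1-o(1)$, two things hold:

- $\|\xi_S\|^2\le2s$.
- Outside $S$, the values $|\xi_j|$ with ranks between $s/2$ and $s$ lie in $[\tau-2,\tau+2]$.

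The second follows from the law of large numbers and the bound $\mathbb P(|\xi_j|>x+2)\le e^{-2}\,\mathbb P(|\xi_j|>x)$ for $x\ge0$.

Fix $A_1=A\cap S$. The best completion takes the $s-|A_1|$ largest values outside $S$. It contributes $c_0-\tau^2|A_1|+O(\tau s)$, where $c_0$ does not depend on $A_1$. Since $G_{A_1A_1}^{-1}=I-E_{A_1A_1}+O(\beta^2)$ in operator norm, the set $A_1$ contributes
$$\tau^2\big(|A_1|-\mathbf 1_{A_1}^\top E\,\mathbf 1_{A_1}\big)+O(\beta^2\tau^2s+\tau s).$$

Let $x\in[0,1]^v$ record the fraction of each block that lies in $A_1$. The total is
$$c_0+\tau^2\beta k\Big\{x^\top\mathcal Lx+O\Big(v\beta+\frac{v}{\tau\beta}+\frac vk\Big)\Big\},$$
with absolute implied constants, uniformly in $A_1$.

**Decoding.** Every $x\in\{0,1\}^v$ is available, and for such $x$ the value $x^\top\mathcal Lx$ is the size of the corresponding cut. Choose $\beta$ small, then $r$ large, and let $v$ be large. The vector $x$ obtained from $\hat A$ then satisfies
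$$x^\top\mathcal Lx\ge\operatorname{maxcut}-\eta_0v .$$

Round its coordinates independently to $\{0,1\}$. An edge $ab$ is cut with probability $x_a+x_b-2x_ax_b\ge(x_a-x_b)^2$. The method of conditional expectations therefore yields a cut of size at least $x^\top\mathcal Lx$. An algorithm as in the theorem would solve an NP-hard problem with probability at least $2/3-o(1)$, and this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
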